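# An Elementary Proof of the Optimal Accuracy for Tracking a Sampled Auto-Regressive Process

Claude

*Autonomous unpublished manuscript*

## Abstract

A stable AR[1] process in $\mathbb R^n$, with uncorrelated components of equal variance and a uniform fourth-moment bound, is sampled once every $s$ slots. It is described to a receiver using $nR$ bits per slot, with a delay of one slot. Jinan, Parag, and Tyagi found the best worst-case tracking accuracy in the limit of large dimension and time horizon. They showed that their successive update scheme attains it and that the Gauss-Markov process is the hardest to track. We give a short, self-contained proof of this theorem, in which both directions follow one scalar recursion. The quantizer comes from the mean value property of $\|x\|^{2-n}$, and the converse from the chain rule for entropy. No sphere-covering theorem, analysis of encoder failure, or citation of the entropy power inequality is needed. The proof also shows that, for large $n$, the scheme is within $O((\log n)/n)$ of the worst-case optimum at every time instant.

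## I. Introduction

A sensor samples an AR[1] process $X_t\in\mathbb R^n$ with coefficient $\alpha\in(0,1)$ once every $s$ slots and sends $nR$ bits in each slot. The receiver must estimate $X_t$ at every time $t$ from the bits that have already arrived. Consider the class of such processes with covariance $\sigma^2I_n$ and a common fourth-moment bound. Jinan, Parag, and Tyagi [1] proved that the largest fraction of the variance that a single code can recover for the whole class tends, for large dimension and horizon, to

$$
\frac{\alpha^2(1-2^{-2R})}{1-\alpha^22^{-2R}}\cdot\frac{1-\alpha^{2s}}{s(1-\alpha^2)} .
$$

The limit is attained by their *successive update* scheme, which quantizes the receiver's error about the latest sample in every slot. The Gauss-Markov process shows that no code does better.

The achievability proof in [1] builds a gain-shape quantizer on the sphere-covering theorem of Wyner [2], as used by Lapidoth [3]. That quantizer fails on large inputs, so the proof must control a stopping time, and the quantizer depends on the horizon. The error is then followed through two nested recursions, one within sampling periods and one across them. The converse is a separate computation, which invokes the entropy power inequality and a bound of Khina, Kostina, Khisti, and Hassibi.

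Causal coding of Gauss-Markov sources goes back to Gorbunov and Pinsker [4], and sequential coding of correlated sources to Viswanathan and Berger [5]. After [1], the closest work to ours is [6], which treats a known Gauss-Markov source with time-varying parameters. Our recursion (5) is an instance of the one found there, and our converse follows the induction given there for a bound of Tatikonda, Sahai, and Mitter [7]. That work does not provide a single code for a class of non-Gaussian processes.

Our proof differs from that of [1] in three ways.

1. **One recursion.** We track the sender's own prediction of the state, which obeys a one-step recursion at every slot. The same scalar sequence then serves for both bounds, and the product formula follows by averaging one identity.
2. **A quantizer that never fails.** We draw codewords with density proportional to $\|x\|^{2-n}$. This function is harmonic, so the probability of landing near a given vector is known exactly, and vectors of all lengths are handled together. We add $0$ to the codebook, so quantization never enlarges the error. One use of Minkowski's inequality then replaces the failure analysis.
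3. **A converse from the chain rule.** We need the entropy power inequality only with a Gaussian summand. We prove that case, directly in conditional form, by splitting a vector into exchangeable pieces.

Several of the ingredients are old. Random covering with a union bound is classical (cf. [2], [8]), though we have not seen the harmonic density used for it. The inequality in item 3 is due to Shannon and Stam (see [9, Ch. 17]), and our proof of it rests on Han's inequality [10]. Kamath and Nair [11] use a related symmetry of partial sums to prove strong data processing inequalities. Our argument may also be viewed as a finite version of Lehec's stochastic proof [12]. Rioul [13] gives another short proof, using a rotation and a transport map.

Section II fixes the model and Section III describes the scheme. The results are stated in Section IV. We analyze the scheme in Section V, construct its quantizer in Section VI, and prove the converse in Section VII. Section VIII treats two variants of the scheme that appear in [1].

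## II. Problem Formulation

The model is that of [1]. We write $\|\cdot\|$ for the Euclidean norm, and logarithms are to base 2.

### A. The process and its samples

Fix $\alpha\in(0,1)$, $\sigma^2>0$, and $\kappa>\sigma^2$. The class $\mathbb X_n$ consists of the processes

$$
X_t=\alpha X_{t-1}+\xi_t,\qquad t\ge1,
$$

in $\mathbb R^n$ with the following properties. The vector $X_0$ has mean zero and covariance $\sigma^2I_n$. The $\xi_t$ are i.i.d. and independent of $X_0$, with mean zero and covariance $\sigma^2(1-\alpha^2)I_n$. Finally, $\mathbb E\|X_t\|^4\le n^2\kappa^2$ for all $t$. The sender observes only $X_0,X_s,X_{2s},\dots$.

When $X_0$ and the $\xi_t$ are Gaussian, we call $X$ the *Gauss-Markov process*. It has $\mathbb E\|X_t\|^4=n(n+2)\sigma^4$, so it belongs to $\mathbb X_n$ for all large $n$.

The condition $\kappa>\sigma^2$ costs nothing, because the class is otherwise empty. Indeed, $\kappa\le\sigma^2$ would force $\|X_1\|^2$ to be constant, whereas its covariance with $\langle X_0,\xi_1\rangle$ is $2\alpha n\sigma^4(1-\alpha^2)>0$.

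### B. Tracking codes

In slot $t\ge0$ the encoder sends a string $C_t$ of $\lfloor nR\rfloor$ bits, which is a function of the samples taken up to time $t$. The string arrives at time $t+1$. The decoder's estimate $\hat X_t$ is therefore a function of $C^{t-1}=(C_0,\dots,C_{t-1})$, with $\hat X_0=0$.

### C. Performance metrics

The error at time $t$ and the accuracy over a horizon $T$ are

$$
D_t=\frac1n\,\mathbb E\|X_t-\hat X_t\|^2,\qquad \delta^T=1-\frac1{\sigma^2T}\sum_{t=0}^{T-1}D_t .
$$

Let $\delta_n^T$ be the supremum over codes of the infimum of $\delta^T$ over $X\in\mathbb X_n$. The *asymptotic maxmin tracking accuracy* is

$$
\delta^*(R,s,\mathbb X)=\limsup_{T\to\infty}\,\limsup_{n\to\infty}\,\delta_n^T .
$$

## III. The Successive Update Scheme

### A. The sender's prediction

Throughout, write $t=ks+i$ with $0\le i<s$. Define

$$
Z_t=\alpha^iX_{ks},\qquad W_{t+1}=Z_{t+1}-\alpha Z_t,\qquad Y_t=Z_t-\hat X_t .
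$$

Thus $Z_t$ is the sender's prediction of $X_t$, and $W_{t+1}=0$ unless a sample is taken at time $t+1$. Put

$$
v_t=\tfrac1n\mathbb E\|Z_t\|^2=\alpha^{2i}\sigma^2,\qquad w_t=\tfrac1n\mathbb E\|W_t\|^2,\qquad e_t=\tfrac1n\mathbb E\|Y_t\|^2 .
$$

The next lemma, a variant of [1, Lemma 1], says that tracking $X_t$ amounts to tracking $Z_t$.

**Lemma 1.** *For every code, $W_{t+1}$ has mean zero and is independent of $(Z_t,C^t)$. Moreover,*

$$
v_{t+1}=\alpha^2v_t+w_{t+1},\tag{1}
$$

$$
D_t=\sigma^2-v_t+e_t .\tag{2}
$$

*Proof.* Both $W_{t+1}$ and $X_t-Z_t$ are linear combinations of the $\xi_u$ with $u>ks$, whereas $Z_t$, $C^t$, and $\hat X_t$ are functions of $X_0,\dots,X_{ks}$. This gives the first claim and (1). It also shows that $X_t-Z_t$ is orthogonal to $Z_t$ and to $Y_t$, which gives (2). ∎

### B. Description of the scheme

Let $Q:\mathbb R^n\to\mathbb R^n$ be a quantizer with at most $2^{\lfloor nR\rfloor}$ values. At time $t$, the decoder's estimate of the latest sample $X_{ks}$ is $\alpha^{-i}\hat X_t$. The encoder sends $Q(X_{ks}-\alpha^{-i}\hat X_t)$. The decoder adds this to its estimate of $X_{ks}$ and multiplies by $\alpha^{i+1}$ to predict the next state. This is the successive update scheme of [1] with update period $p=1$.

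With $Q_t(y)=\alpha^iQ(\alpha^{-i}y)$, the rule reads $\hat X_{t+1}=\alpha(\hat X_t+Q_t(Y_t))$. Hence

$$
Y_0=X_0,\qquad Y_{t+1}=\alpha\big(Y_t-Q_t(Y_t)\big)+W_{t+1}.\tag{3}
$$

## IV. Main Results

Put

$$
\theta=2^{-2R},\qquad \delta_0(R)=\frac{\alpha^2(1-\theta)}{1-\alpha^2\theta},\qquad g(s)=\frac{1-\alpha^{2s}}{s(1-\alpha^2)} .\tag{4}
$$

Define a deterministic sequence by

$$
d_0=\sigma^2,\qquad d_{t+1}=\alpha^2\theta\,d_t+w_{t+1},\tag{5}
$$

and set $D_t^*=\sigma^2-v_t+d_t$. By (1), this sequence is the same for all processes in the class, and $0<d_t\le v_t\le\sigma^2$.

**Theorem 2 (Achievability).** *Let $R>0$ and $s\in\mathbb N$. There is a constant $c=c(\alpha,\kappa,R,s)$ such that, for all large $n$, the successive update scheme with one fixed deterministic quantizer satisfies*

$$
D_t\le D_t^*+c\,\frac{\log n}{n}\qquad\text{for all } t\ge0 \text{ and all } X\in\mathbb X_n .
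$$

**Theorem 3 (Converse).** *Let $R>0$ and $s,n\in\mathbb N$. For the Gauss-Markov process, every code satisfies $D_t\ge D_t^*$ for all $t\ge0$.*

These bounds give the main theorem of [1], stated there as Theorems 2 and 3.

**Corollary 4 (The maxmin tracking accuracy).** *For $R>0$ and $s\in\mathbb N$,*

$$
\delta^*(R,s,\mathbb X)=\delta_0(R)\,g(s).
$$

*The successive update scheme with $p=1$ attains this value, and the upper bound holds already for the Gauss-Markov process. More precisely, for all large $n$ and all $T\ge1$,*

$$
\delta_n^T=\delta_0(R)\,g(s)+O\Big(\frac{\log n}{n}+\frac1T\Big).
$$

*Proof.* Let a bar denote the average over $0\le t<T$. The sequence $v_t$ has period $s$, so $\bar v=\sigma^2g(s)+O(1/T)$. By (1) and (5),

$$
d_{t+1}-\alpha^2\theta\,d_t=v_{t+1}-\alpha^2v_t .
$$

Both sequences are bounded, so averaging gives $(1-\alpha^2\theta)\bar d=(1-\alpha^2)\bar v+O(1/T)$. Therefore

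$$
\sigma^2-\overline{D^*}=\bar v-\bar d=\delta_0(R)\,\bar v+O(1/T)=\sigma^2\delta_0(R)\,g(s)+O(1/T).
$$

Now apply Theorems 2 and 3. ∎

In particular, the limits in $n$ and $T$ may be taken in either order, which was left open in [1, Sec. II-E].

## V. Analysis of the Successive Update Scheme

**Lemma 5.** *Suppose that, for some $\theta'\ge\theta$ and all $y\in\mathbb R^n$,*

$$
\|y-Q(y)\|\le\|y\|\qquad\text{and}\qquad \|y-Q(y)\|^2\le\theta'\|y\|^2+1+\frac{\|y\|^4}{n^2}.\tag{6}
$$

*Put $b=4\kappa/(1-\alpha)^2$ and $\eta=(\theta'-\theta)b+(1+\alpha^{-2s}b^2)/n$. Then the scheme satisfies $e_t\le d_t+\eta/(1-\alpha^2)$ for all $t\ge0$ and all $X\in\mathbb X_n$.*

*Proof.* By (3) and the first bound in (6),

$$
\|Y_{t+1}\|\le\alpha\|Y_t\|+\|W_{t+1}\| .
$$

Each $\|Z_t\|$ has $L^4$ norm at most $\sqrt{n\kappa}$, so $\|Y_0\|$ and $\|W_{t+1}\|$ have $L^4$ norm at most $2\sqrt{n\kappa}$. By Minkowski's inequality and induction, $\|Y_t\|$ has $L^4$ norm at most $2\sqrt{n\kappa}/(1-\alpha)$. Thus $\mathbb E\|Y_t\|^4\le n^2b^2$, and in particular $e_t\le b$.

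After rescaling, the second bound in (6) gives

$$
\|y-Q_t(y)\|^2\le\theta'\|y\|^2+1+\alpha^{-2s}\|y\|^4/n^2 .
$$

The two terms in (3) are orthogonal by Lemma 1, so

$$
e_{t+1}=\frac{\alpha^2}{n}\,\mathbb E\|Y_t-Q_t(Y_t)\|^2+w_{t+1}\le\alpha^2\theta\,e_t+w_{t+1}+\eta .
$$

Subtract (5) and use $e_0=d_0$ to conclude by induction. ∎

## VI. Achievability Using a Random Quantizer

We use two facts from calculus. The function $\|x\|^{2-n}$ is harmonic on $\mathbb R^n\setminus\{0\}$. The average of a harmonic function over a closed ball in its domain equals its value at the center.

**Lemma 6.** *For $R>0$ and all large $n$, there is a deterministic quantizer with fewer than $2^{\lfloor nR\rfloor}$ values that satisfies (6) with $\theta'=\theta\,n^{18/n}$.*

*Proof.* Put $\rho=\sqrt{\theta'}$. Then $\rho^n=2^{-nR}n^9$, and $\rho<1$ for large $n$. The codebook consists of $0$ and of $K=\lceil2^{nR}/4\rceil$ independent points drawn from the probability density

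$$
\frac{\|x\|^{2-n}}{2n^3\omega}\quad\text{on the ball }\|x\|\le2n,
$$

where $\omega$ is the volume of the unit ball. The normalization follows from $\int_0^{2n}r^{2-n}\,n\omega r^{n-1}\,dr=2n^3\omega$.

Let $z$ be a point of the grid $n^{-2}\mathbb Z^n$ with $0<\|z\|\le n$. The closed ball with center $z$ and radius $\rho\|z\|$ lies in $\{0<\|x\|\le2n\}$. By the mean value property, a random codeword falls in it with probability exactly

$$
\omega\rho^n\|z\|^n\cdot\frac{\|z\|^{2-n}}{2n^3\omega}=\frac{\rho^n\|z\|^2}{2n^3}\ \ge\ \frac{2^{-nR}n^2}{2},
$$

where we used $\|z\|\ge n^{-2}$. So all $K$ points miss this ball with probability at most $e^{-n^2/8}$. There are at most $(2n^3+1)^n=e^{O(n\log n)}$ such grid points. For large $n$, some codebook therefore has a point within $\rho\|z\|$ of every grid point $z$ with $\|z\|\le n$, including $z=0$.

Fix such a codebook and let $Q(y)$ be the codeword nearest to $y$, with ties broken in a fixed order. Since $0$ is a codeword, $\|y-Q(y)\|\le\|y\|$. If $\|y\|>n$, this already gives $\|y-Q(y)\|^2\le\|y\|^4/n^2$.

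If $\|y\|\le n$, round each coordinate of $y$ toward zero. This gives a grid point $z$ with $\|z\|\le\|y\|$ and $\|y-z\|\le n^{-3/2}$. Hence, for $n\ge5$,

$$
\|y-Q(y)\|^2\le\big(\rho\|y\|+n^{-3/2}\big)^2\le\theta'\|y\|^2+1 .\qquad∎
$$

*Proof of Theorem 2.* Use the quantizer of Lemma 6 in Lemma 5. Since $n^{18/n}-1=O((\log n)/n)$, we have $\eta=O((\log n)/n)$. By (2), $D_t-D_t^*=e_t-d_t$, and the theorem follows. ∎

## VII. Converse Bound: Proof of Theorem 3

Write $h$ for differential entropy, and let $\gamma(a)=\frac n2\log(2\pi e\,a)$ be the entropy of $\mathcal N(0,aI_n)$. We use only the following basic properties of entropy [9, Ch. 8]:

- the chain rule, and the fact that conditioning does not increase entropy;
- the behavior of $h$ under invertible linear maps;
- conditioning on $nR$ further bits lowers $h$ by at most $nR$;
- if $\mathbb E\|A\|^2\le na$, then $h(A)\le\gamma(a)$.

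**Lemma 7 (Adding Gaussian noise).** *Let $A\in\mathbb R^n$ have a finite second moment and let $C$ take finitely many values. Let $W\sim\mathcal N(0,wI_n)$, with $w\ge0$, be independent of $(A,C)$. If $h(A\mid C)\ge\gamma(a)$ for some $a>0$, then $h(A+W\mid C)\ge\gamma(a+w)$.*

*Proof.* Assume $w>0$. The hypothesis survives a decrease of $a$, and $\gamma$ is continuous. We may therefore assume that $a/(a+w)=\ell/m$ for integers $0<\ell<m$. Rescale $A$ and $W$ so that $a+w=\ell$. Then $a=\ell^2/m$ and $w=\ell-\ell^2/m$.

Let $G_1,\dots,G_m$ be independent $\mathcal N(0,I_n)$ vectors, independent of $(A,C)$, with average $\bar G$. Put

$$
V_j=A/\ell+G_j-\bar G,\qquad S_j=V_1+\dots+V_j .
$$

Then $S_m=(m/\ell)A$. The Gaussian part of $S_\ell$ has covariance $(\ell-\ell^2/m)I_n$, so $(S_\ell,C)$ has the law of $(A+W,C)$.

Apply to $(V_1,\dots,V_j)$ an orthogonal $j\times j$ matrix whose first row is $(1,\dots,1)/\sqrt j$. The first output is $S_j/\sqrt j$. The other rows sum to zero, so they cancel $A/\ell-\bar G$ and give $j-1$ independent $\mathcal N(0,I_n)$ vectors. These are independent of $(A,C)$, of $G_1+\dots+G_j$, and of $G_{j+1},\dots,G_m$, hence of $(S_j,C)$. Thus

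$$
f(j):=h(V_1,\dots,V_j\mid C)=h\big(S_j/\sqrt j\,\big|\,C\big)+(j-1)\gamma(1).\tag{7}
$$

These entropies are finite, since $S_j$ is a nonzero multiple of $A$ plus independent Gaussian noise. The hypothesis says that $h(S_m/\sqrt m\mid C)\ge\gamma(1)$, so $f(m)\ge m\gamma(1)$.

Given $C$, the $V_j$ are exchangeable. Hence

$$
h(V_{j+1}\mid V_1,\dots,V_j,C)\le h(V_{j+1}\mid V_2,\dots,V_j,C)=h(V_j\mid V_1,\dots,V_{j-1},C).
$$

So the increments of $f$, with $f(0)=0$, are nonincreasing, and $f(\ell)\ge\frac\ell m f(m)\ge\ell\gamma(1)$. By (7), $h(S_\ell/\sqrt\ell\mid C)\ge\gamma(1)$. That is, $h(A+W\mid C)\ge\gamma(\ell)=\gamma(a+w)$. ∎

*Proof of Theorem 3.* We show by induction that

$$
h(Z_t\mid C^{t-1})\ge\gamma(d_t).\tag{8}
$$

For $t=0$ this holds with equality. If it holds at time $t$, then

$$
h(\alpha Z_t\mid C^t)\ge\gamma(d_t)+n\log\alpha-nR=\gamma(\alpha^2\theta\,d_t).
$$

The vector $W_{t+1}$ is $\mathcal N(0,w_{t+1}I_n)$ and is independent of $(Z_t,C^t)$. Lemma 7 and (5) now give (8) at time $t+1$.

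Since $\hat X_t$ is a function of $C^{t-1}$,

$$
\gamma(e_t)\ge h(Z_t-\hat X_t)\ge h(Z_t\mid C^{t-1})\ge\gamma(d_t).
$$

Thus $e_t\ge d_t$, and (2) completes the proof. ∎

## VIII. Discussion

The proof of the main theorem is complete. We close with two variants from [1], neither of which was needed above.

### A. Aborting on large inputs

The algorithm in [1] aborts, and outputs $0$ from then on, when the quantizer's input leaves a prescribed range. Our quantizer needs no such rule, but the rule does no harm. Take the range $\|y\|\le n$, and use the spare index left by Lemma 6 as the abort symbol.

The schemes with and without the rule agree until the first abort. Since $e_t\le b$, Markov's inequality bounds the probability of an abort before time $T$ by $T\alpha^{-2s}b/n$. By the Cauchy-Schwarz inequality, the rule adds at most $\kappa\sqrt{T\alpha^{-2s}b/n}$ to each $D_t$ with $t<T$. This vanishes as $n\to\infty$ with $T$ fixed, so the aborting scheme also attains $\delta^*$.

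### B. Slower updates and biased quantizers

Theorem 4 of [1] bounds the error when an update is sent every $p$ slots, where $p$ divides $s$. Lemma 1 gives this bound as well.

Let $Q$ use $nRp$ bits and satisfy $\mathbb E\|y-Q(y)\|^2\le\vartheta\|y\|^2+n\varepsilon^2$ on its range, where $0\le\vartheta\le1$. Any shared randomness in $Q$ is drawn afresh at each use. For $t$ a multiple of $p$, the scheme sets

$$
\hat X_{t+j}=\alpha^j\hat X_t\quad(0\le j<p),\qquad \hat X_{t+p}=\alpha^p\big(\hat X_t+Q_t(Y_t)\big).
$$

If the input first leaves the range at time $\tau$, the estimate is $0$ from time $\tau+p$ on. Suppose that $\mathbb P(\tau\le T)\le\beta$.

Split $e_t=e_t'+e_t''$ according to whether $\tau\ge t$ or $\tau<t$. For multiples $t<T$ of $p$, we have $Z_{t+p}=\alpha^pZ_t+W_{t+p}$, with $W_{t+p}$ independent of the past. Hence $w_{t+p}=v_{t+p}-\alpha^{2p}v_t$, and

$$
\begin{aligned}
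e'_{t+p}&\le\alpha^{2p}\big(\vartheta e'_t+\varepsilon^2v_t/\sigma^2\big)+w_{t+p},\\
e''_{t+p}&\le\alpha^{2p}e''_t+\kappa\sqrt{\mathbb P(\tau=t)}+\beta\,w_{t+p}.
\end{aligned}
$$

Sum over these $t$ and use $\sum_t\sqrt{\mathbb P(\tau=t)}\le\sqrt T$ to get

$$
\sum_t e_t\le(1-\Gamma+\beta)\sum_t v_t+O(\sqrt T),\qquad \Gamma=\frac{\alpha^{2p}(1-\vartheta-\varepsilon^2/\sigma^2)}{1-\alpha^{2p}\vartheta}.
$$

Between updates, $e_t$ and $v_t$ both shrink by the factor $\alpha^2$ per slot. So the same inequality holds for the sums over all $t<T$. By (2),

$$
\delta^T\ge g(s)\,(\Gamma-\beta)-O(T^{-1/2}),
$$

uniformly over the processes in $\mathbb X_n$ with $\mathbb P(\tau\le T)\le\beta$. This implies [1, Theorem 4], in which the accuracy lost to failures is at least $g(s)\beta\kappa/\sigma^2$.
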